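# Sharp Tile-Size Thresholds for Image Splitting in Convolutional Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convolutional dictionary learning saves memory by cutting training images into tiles and treating the tiles as separate signals. Experiments have suggested that tiles twice as wide as the kernels lose nothing. We determine how large the tiles must be in the worst case, over all image distributions and all algorithms. The answer depends on the number of filters. For two-dimensional images and kernels with $L$ pixels, suppose that $M'$ learned filters must compete with the best $M$ filters for whole images. If $M'=M$ is fixed, no tile size suffices. With one spare filter, the critical tile area is $L^2$. It drops to $L^{1+1/m}$ once $M'/M$ exceeds $m(m+1)/2$. Above each threshold, minimizing a windowed tile loss is asymptotically optimal. Below it, every algorithm has an unbounded approximation ratio, even with unlimited data and computation. Tiles of area $O(L)$ require $M(\log L)^{2-o(1)}$ filters, and $O(M\log^2L)$ suffice. The results extend to every dimension and assume neither incoherence nor uniqueness of sparse codes.

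**Key words.** convolutional sparse coding, online dictionary learning, image splitting, boundary artifacts, lower bounds

## 1. Introduction

### 1.1. Convolutional dictionary learning

A convolutional sparse representation approximates an image $\mathbf s$ with $N$ pixels by $D\mathbf x=\sum_{i=1}^M\mathbf d_i*\mathbf x_i$. Each filter $\mathbf d_i$ has $L$ pixels, and each coefficient map $\mathbf x_i$ has $N$. The quality of a dictionary $\mathbf d$ is measured by

$$
f(\mathbf d;\mathbf s)=\min_{\mathbf x}\ \tfrac12\|D\mathbf x-\mathbf s\|^2+\lambda\|\mathbf x\|_1,
\qquad F(\mathbf d)=\mathbb E\,f(\mathbf d;\mathbf s). \tag{1}
$$

*Convolutional dictionary learning* (CDL) minimizes $F$ over filters of norm at most one. Online methods hold one image at a time, so their memory does not grow with the training set. It still grows with $N$.

### 1.2. Image splitting

Liu, Garcia-Cardona, Wohlberg and Yin [10] remove this dependence by *image splitting*. They cut each image into tiles with $\tilde N$ pixels and train on the tiles as distinct signals. From a geometric argument and experiments with $12\times12$ kernels, they conclude that $\tilde N\ge4L$ avoids boundary artifacts.

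Their convergence theorem concerns the objective of the signals that the algorithm receives, which after splitting are tiles. It does not say whether the result is good for whole images. We ask when the tiles determine a dictionary that is nearly optimal for (1).

### 1.3. Contribution of this article

We let the learner return $M'\ge M$ filters and compare it with the best dictionary of $M$ filters. For images, with $M$ fixed and $L\to\infty$, the answer is as follows.

| Filters returned | Critical tile area $\tilde N$ |
|---|---|
| $M'=M$ | no size suffices |
| $M<M'<3M$ | $L^2$ |
| $3M<M'<6M$ | $L^{3/2}$ |
| $6M<M'<10M$ | $L^{4/3}$ |
| $\binom{m+1}2M<M'<\binom{m+2}2M$ | $L^{1+1/m}$ |
| $M'\asymp M\log^2L$ | $L$ |

The table is stated precisely, in every dimension, as Theorem 4. It follows from three results.

1. A windowed tile loss whose minimizer is nearly optimal for whole images (Theorem 1).
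2. A matching lower bound for every method that treats tiles as separate signals (Theorem 2).
3. A lower bound, valid for all tile sizes, when there is no spare filter (Theorem 3).

We also show that the circular splitting of [10] attains the first finite threshold when one filter is fixed to be an impulse and the tile positions are random.

**Relationship with other works.** Boundary handling for (1) is studied algorithmically and experimentally in [3, 7, 18, 19]. The methods of [11, 12] compute on patches or subdomains, but these exchange information, so the whole-image problem is still being solved. Recovery guarantees under local sparsity [13] require incoherence. Decay of sensitivity in graph-structured programs [16] requires second-order regularity. Both concern a fixed optimization problem, not the choice of dictionary. The lower bounds of [9, 17] concern estimation from finitely many noisy samples, whereas ours hold with infinitely many. We know of no earlier theorem on the tile size needed to minimize (1).

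Several of our tools are classical. The upper bound uses a partition of unity with polynomial enrichment [1] and the cutoff functions of [8, Ch. 1]. Impulse filters are used for boundary handling in [18], and Taylor-augmented dictionaries for a different purpose in [6]. The lower bound uses interpolation on a simplex lattice [4]. The cost of separating close frequencies is familiar from super-resolution [5], and the same binomial counts arise for flat kernels [2].

## 2. Preliminaries

Signals are real arrays on $\mathbb Z_n^q$, convolution is circular, and $N=n^q$. Filters are supported on $\{0,\dots,\ell-1\}^q$, with $\ell\ge2$ and $L=\ell^q$. An *atom* is a translate of a filter, and its *box* is the corresponding translate of this cube. Unmarked norms are Euclidean or operator norms. Positive constants $c,C$ depend only on $q$ and may change from line to line. We write $\hat g(\omega)=\sum_pg(p)e^{-\mathrm i\omega\cdot p}$ and

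$$
J_m=\binom{m+q}{q}.
$$

Let $\mathcal C_M$ be the set of dictionaries with $M$ filters of norm at most one. Let $\mathcal C_M^\circ$ consist of those whose last filter is the unit impulse $\delta$. Any atom can be written with impulses at $\ell_1$ cost at most $\sqrt L$.

### 2.1. Problem settings

Fix an integer $k\ge1$. Put $w=k\ell$, $Q=\{0,\dots,w-1\}^q$ and $\tilde N=k^qL$. The tile at position $t\in\mathbb Z_n^q$ is $\mathbf s_t=\mathbf s(t+\cdot)|_Q$.

A *tile learner* receives $n$, $\lambda$ and the exact distribution of $\mathbf s_t$ for each $t$. It returns a possibly random dictionary $\mathbf d'\in\mathcal C_{M'}$. This covers every algorithm that samples tiles independently, whatever its loss, boundary conditions, memory or running time.

The *price of splitting* $\rho=\rho(L,k,M,M')$ is the infimum of the numbers $\rho'$ for which some tile learner guarantees

$$
\mathbb E\,F(\mathbf d')\le\rho'\min_{\mathcal C_M}F
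$$

for all $n\ge w$, all $\lambda>0$ and all compactly supported distributions. Always

$$
1\le\rho\le\sqrt L. \tag{2}
$$

The left inequality holds because all dictionaries have the same loss when $\lambda$ is large. The right one is achieved by ignoring the data and returning an impulse.

### 2.2. Two probabilistic tools

**Lemma 1 (Maurey's sampling argument [14]).** *For integers $S,\mu\ge1$ and $K>0$, there is a set $\mathcal X\subset\mathbb R^S$ of size at most $(e(1+2S/\mu))^\mu$ with the following property. If $\|x\|_1\le K$, and $z_1,\dots,z_S$ are Hilbert space vectors with $\|z_a\|^2\le\kappa$, then some $\tilde x\in\mathcal X$ satisfies*

$$
\Big\|\sum_a(x_a-\tilde x_a)z_a\Big\|^2\le K^2\kappa/\mu.
$$

To see this, average $\mu$ independent draws from $\{0,\pm Ke_a\}$ with mean $x$. The expected squared error obeys the bound, and there are at most $\binom{2S+\mu}{\mu}$ possible averages. Note that $\mathcal X$ does not depend on the $z_a$.

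**Lemma 2.** *Let $U$ be a vector of independent uniform signs, and let $\Pi$ be a complex orthogonal projection of rank $r$. Then $\Pr[\|\Pi U\|^2\le r/2]\le2e^{-c_0r}$ for an absolute constant $c_0>0$.*

This is the Hanson–Wright inequality [15] for the matrix $\operatorname{Re}\Pi$. That matrix has trace $r$, squared Frobenius norm at most $r$, and operator norm at most one.

## 3. Windowed splitting: Algorithm 1

### 3.1. The windowed loss

Fix an order $m\ge1$. Let $\psi$ be the convolution of a fixed smooth probability density supported on $[1/4,1/2]$ with $m$ uniform densities on $[0,1/(4m)]$. Then $\psi$ is supported on $[1/4,3/4]$, and

$$
\|\psi^{(a)}\|_\infty\le C\quad(a\le2),\qquad
\|\psi^{(a)}\|_\infty\le C(8m)^a\quad(a\le m). \tag{3}
$$

The second bound follows by placing each derivative on a different uniform density. Define the window

$$
\phi(p)=Z^{-1}\prod_{j=1}^q\psi(p_j/w),
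$$

with $Z$ chosen so that $\sum_{p\in Q}\phi(p)=1$. Throughout this section $k\ge k_0$, where $k_0\ge4$ is a sufficiently large constant. Comparing a Riemann sum with $\int\psi=1$ then gives $Z\ge2^{-q}\tilde N$.

For $\mathbf d\in\mathcal C_{M'}^\circ$ and a tile $\mathbf u$, put

$$
f_\phi(\mathbf d;\mathbf u)=
\min_{\mathbf x,\mathbf r}\Big\{\tfrac12\sum_{p\in Q}\phi(p)\mathbf r(p)^2+\lambda\|\mathbf x\|_1:
\ D\mathbf x=\phi\odot(\mathbf u-\mathbf r)\Big\}. \tag{4}
$$

Here $\odot$ is the pointwise product. The code may use impulses anywhere in $Q$, and other atoms whose boxes lie in $Q$. This is a convex problem whose size does not depend on $N$. Set $F_\phi(\mathbf d)=\sum_t\mathbb E f_\phi(\mathbf d;\mathbf s_t)$.

> **Algorithm 1 (Windowed splitting).**
> 1. Fix the last of the $M'$ filters to be the impulse.
> 2. Draw tiles independently, at uniformly random positions.
> 3. Minimize their average loss (4) over the other filters.

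### 3.2. Guarantee for Algorithm 1

**Proposition 1 (The tile loss is an upper bound).** *For every $\mathbf d\in\mathcal C_{M'}^\circ$ and every $\mathbf s$, we have $f(\mathbf d;\mathbf s)\le\sum_tf_\phi(\mathbf d;\mathbf s_t)$.*

For the converse we enlarge the dictionary. Rescale the kernel box to $[-1,1]^q$, and let $\mathsf T_\beta$, $\beta\in\mathbb N^q$, be the tensor-product Chebyshev polynomials. Given $\mathbf d\in\mathcal C_M$, let $\mathbf d^+$ consist of the impulse and the filters $\mathsf T_\beta\odot\mathbf d_i$ with total degree $|\beta|<m$. These are $J_{m-1}M+1$ filters of norm at most one.

**Proposition 2 (Enrichment makes the bound tight).** *For every $\mathbf d\in\mathcal C_M$ and every $\mathbf s$,*

$$
\sum_tf_\phi(\mathbf d^+;\mathbf s_t)\le
\Big(1+\frac Ck+\sqrt L\Big(\frac Ck\Big)^m\Big)f(\mathbf d;\mathbf s).
$$

**Theorem 1 (Upper bound).** *Let $M'>J_{m-1}M$. If $\mathbf d'$ minimizes $F_\phi$ over $\mathcal C_{M'}^\circ$ within a factor $1+\epsilon$, then*

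$$
F(\mathbf d')\le(1+\epsilon)\Big(1+\frac Ck+\sqrt L\Big(\frac Ck\Big)^m\Big)\min_{\mathcal C_M}F.
$$

*For $m=1$ and $M'=M$, the same holds with an additional factor $1+\sqrt L/M$.*

Like CDL itself, step 3 is nonconvex. Theorem 1 transfers whatever accuracy is reached on tiles to whole images. The number of tiles needed does not depend on $N$.

**Proposition 3 (Number of tiles).** *Let $H(\mathbf u)=f_\phi(\delta;\mathbf u)$, and suppose that the random tile satisfies $H\le\Lambda\,\mathbb EH$ almost surely. Let $0<\epsilon\le1/2$, and draw at least $C\Lambda M'L^{3/2}\epsilon^{-2}\log(L/\epsilon)$ tiles. With probability at least $1-e^{-L}$, every empirical minimizer minimizes $F_\phi$ within a factor $1+C\epsilon$.*

### 3.3. Circular splitting and masked images

Let $F_{\rm circ}(\mathbf d)=\tilde N^{-1}\sum_t\mathbb Ef(\mathbf d;\mathbf s_t)$, where convolution is circular on each tile. Up to normalization, this is the split objective of [10] with random tile positions.

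**Proposition 4 (Circular splitting).** *If $\mathbf d$ contains the impulse and $k\ge C\sqrt L$, then $F_{\rm circ}(\mathbf d)$ and $F(\mathbf d)$ agree within a factor $1+C(\sqrt L/k)^{1/2}$.*

Propositions 1 and 2 and Theorem 1 also hold for the masked data term $\frac12\|W\odot(D\mathbf x-\mathbf s)\|^2$. One replaces $\mathbf r(p)^2$ in (4) by $W(p)^2\mathbf r(p)^2$. The proofs are unchanged, because they treat the residual pixel by pixel.

The results of this section are proved in Appendix A.

## 4. Limits of all tile learners

### 4.1. Training sets with the same tiles

**Theorem 2 (Lower bound).** *Let $m\ge1$, $0<\gamma<1$, $\rho_0\ge1$ and $M'\le(1-\gamma)J_mM$. If*

$$
k\le\frac cm\Big(\frac\gamma{\rho_0}\Big)^4\Big(\frac L{\log2M'}\Big)^{1/(2m)}, \tag{5}
$$

*then $\rho(L,k,M,M')>\rho_0$.*

The proof is given in Appendix B. Each training image is a texture multiplied by a wave, and the frequencies are too close for a tile to tell apart. A single filter can send $J_m$ such frequencies to $J_m$ different textures, at a relative $\ell_1$ cost of order $k^m$. This is worthwhile until $k^m$ reaches $\sqrt L$, the cost of writing a texture pixel by pixel. A tile learner cannot see which frequency belongs to which texture, so it needs about one filter per texture.

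The training sets are finite and grayscale, with pixel values in $[-1,1]$. For fixed $m,M,M',\gamma,\rho_0$, the parameter $\lambda$ is constant and $N=O(\tilde N)$.

### 4.2. Learning without a spare filter

**Theorem 3.** *For every $k$, we have $\rho(L,k,M,M)\ge c\sqrt L/M^4$.*

The proof is given in Appendix C. By (2), for fixed $M$ no tile learner beats the data-independent impulse by more than a constant factor in the worst case. This result, unlike Theorem 2, uses a value of $\lambda$ that is small depending on $k$.

## 5. The critical tile size

**Theorem 4.** *Fix $q$ and let $L\to\infty$.*

1. *If $M'=M$ is fixed, then $\rho\asymp\sqrt L$ for every tile size.*
2. *If $M,M'$ are fixed and $J_{m-1}M<M'<J_mM$, then*
$$
\rho\to1\ \text{ when }\ \frac{\tilde N}{L^{1+q/(2m)}}\to\infty,
\qquad
\rho\to\infty\ \text{ when }\ \frac{\tilde N}{L^{1+q/(2m)}}\to0.
$$
3. *For $0<\epsilon<1$, taking $k=O(1/\epsilon)$ and $M'=O(M\log^q(2L/\epsilon))$ gives $\rho\le1+\epsilon$. Conversely, if $k$ and $M$ are fixed and $\rho$ stays bounded, then $M'\ge cM(\log L/\log\log L)^q$ for large $L$.*
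4. *Let $M'=M\le L^{O(1)}$ with $M/\sqrt L\to\infty$. Then $\rho\to1$ when $k/\sqrt L\to\infty$, and $\rho\to\infty$ when $k/\sqrt{L/\log L}\to0$.*

The proof is given in Appendix D.

## 6. Conclusions

The tile size needed for CDL is governed by the number of spare filters. With a bounded number of them, no fixed multiple of the kernel size is safe for all data. With polylogarithmically many per filter and a smooth window, a fixed multiple is safe for all data. These statements are worst-case and asymptotic, so they do not contradict the experiments of [10] on natural images.

Two gaps remain. At the exact values $M'=J_mM$, $m\ge1$, we only place the threshold between those of the two adjacent steps. In part 3 of Theorem 4, the bounds differ by a power of $\log\log L$.

## Appendix A. Proofs for Section 3

Write $\phi_t$ for the window placed on the tile at $t$. Then $\sum_t\phi_t=1$.

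### A.1. Proof of Proposition 1

Let $(\mathbf x^t,\mathbf r^t)$ solve (4) for $\mathbf s_t$, and translate it to position $t$. The code $\mathbf x=\sum_t\mathbf x^t$ satisfies

$$
\mathbf s-D\mathbf x=\sum_t\phi_t\odot\mathbf r^t.
$$

At each pixel, Jensen's inequality gives $(\sum_t\phi_t\mathbf r^t)^2\le\sum_t\phi_t(\mathbf r^t)^2$. Also $\|\mathbf x\|_1\le\sum_t\|\mathbf x^t\|_1$. ∎

### A.2. Proof of Proposition 2

Consider an atom $\mathbf a$ whose box meets the support of $\phi$, and let $p_0$ be the corner of the box. Since $k\ge4$, the box lies in $Q$. In the rescaled coordinates $y\in[-1,1]^q$ of the box, write

$$
Z\phi=g(y)=\prod_jg_j(y_j).
$$

By (3), $\|g_j^{(a)}\|_\infty$ is at most $Ck^{-a}$ for $a\le2$, and at most $C(4m/k)^a$ for $a\le m$. The Taylor polynomial $P$ of $g$ at $0$, of total degree less than $m$, therefore satisfies

$$
\|g-P\|_\infty\le C\Big(\frac{4m}k\Big)^m\frac{q^m}{m!}\le\Big(\frac Ck\Big)^m=:\Delta.
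$$

Next we bound the coefficients of $P$. The function $\vartheta\mapsto g_j(\cos\vartheta)$ has second derivative at most $C/k$ in absolute value. Hence the Chebyshev coefficient of $g_j$ of order $a\ge1$ has modulus at most $C/(ka^2)$. The coefficient of order zero has modulus at most $g_j(-1)+C/k$. Multiplying over $j$, the Chebyshev coefficients of $g$ have absolute sum at most $Z\phi(p_0)+C/k$.

Write $P=\sum_{|\beta|<m}b_\beta\mathsf T_\beta$. Each $b_\beta$ differs from the corresponding coefficient of $g$ by at most $2^q\Delta$, and there are $J_{m-1}\le2^{m+q}$ of them. Now

$$
\phi\odot\mathbf a=Z^{-1}\sum_{|\beta|<m}b_\beta\,\mathsf T_\beta\odot\mathbf a+Z^{-1}(g-P)\odot\mathbf a.
$$

The sum uses atoms of $\mathbf d^+$. The last term can be written with impulses at cost at most $Z^{-1}\Delta\sqrt L$. So $\phi\odot\mathbf a$ has an exact code, allowed in (4), of cost at most

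$$
\phi(p_0)+Z^{-1}\big(C/k+\sqrt L(C/k)^m\big).
$$

A fixed atom meets at most $\tilde N\le2^qZ$ of the windows $\phi_t$. Its costs over all $t$ thus total at most $1+C/k+\sqrt L(C/k)^m$.

Finally, let $\mathbf s=\sum_{\mathbf a}x_{\mathbf a}\mathbf a+\mathbf r$ be optimal in (1). On the tile at $t$, use the residual $\mathbf r$ and the code just constructed for $\sum_{\mathbf a}x_{\mathbf a}\,\phi_t\odot\mathbf a$. The residual terms add up to $\frac12\|\mathbf r\|^2$, which proves the claim. ∎

### A.3. Proof of Theorem 1

Let $\mathbf d$ minimize $F$ over $\mathcal C_M$, and pad $\mathbf d^+$ with zero filters. Proposition 1 gives

$$
F(\mathbf d')\le F_\phi(\mathbf d')\le(1+\epsilon)F_\phi(\mathbf d^+),
$$

and Proposition 2 bounds the right side.

For $M'=M$, let $\mathbf d^{[i]}$ be $\mathbf d$ with its $i$th filter replaced by the impulse. If $\mathbf x$ is optimal for $\mathbf d$ and $\mathbf s$, then

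$$
f(\mathbf d^{[i]};\mathbf s)\le f(\mathbf d;\mathbf s)+\lambda\sqrt L\|\mathbf x_i\|_1.
$$

Averaging over $i$ and $\mathbf s$ gives $F(\mathbf d^{[i]})\le(1+\sqrt L/M)F(\mathbf d)$ for some $i$. When $m=1$, enrichment adds nothing to a dictionary that already contains the impulse. So the first argument applies with $\mathbf d^{[i]}$ in place of $\mathbf d^+$. ∎

### A.4. Proof of Proposition 3

For $\mathbf d\in\mathcal C_{M'}^\circ$ we have $H/\sqrt L\le f_\phi(\mathbf d;\cdot)\le H$. Thus $f_\phi(\mathbf d;\cdot)$ is at most $\Lambda\sqrt L$ times its mean. By Chernoff's bound, its average over $T$ tiles has relative error above $\epsilon$ with probability at most $2\exp(-T\epsilon^2/(3\Lambda\sqrt L))$.

Suppose that corresponding filters of two dictionaries differ by at most $\epsilon/\sqrt L$ in norm. Writing the differences with impulses shows that their losses agree within a factor $1+\epsilon$ on every tile. A net of this precision needs at most $(3\sqrt L/\epsilon)^{M'L}$ points. A union bound over the net completes the proof. ∎

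### A.5. Proof of Proposition 4

Start from an optimal code for the whole image. On each tile, keep the atoms whose boxes lie inside it without wrapping. Write the restrictions of the other atoms with impulses. Each atom is kept in at most $\tilde N$ tiles and rewritten in at most $C\tilde N/k$. Therefore $F_{\rm circ}\le(1+C\sqrt L/k)F$.

Conversely, let $\mathbf s_t=\sum_{\mathbf a}x^t_{\mathbf a}\mathbf a+\mathbf r^t$ be optimal on the circular tile. Put $h=(k\sqrt L)^{1/2}$. Let $\chi:Q\to[0,1]$ vanish within distance $\ell$ of the boundary and rise linearly to one over the next $h\ell$ pixels. Then $Z_\chi=\sum_p\chi(p)\ge\tilde N(1-Ch/k)$.

For an atom with corner $p_0$, we have $\chi\odot\mathbf a=\chi(p_0)\mathbf a+\mathbf e$ with $\|\mathbf e\|_1\le\sqrt L/h$. If the atom wraps around the tile, then $\chi(p_0)=0$. Multiply each tile decomposition by $\chi$, translate it to $t$, sum over $t$ and divide by $Z_\chi$. Writing the terms $\mathbf e$ with impulses and using Jensen's inequality on the residual gives

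$$
F\le(\tilde N/Z_\chi)(1+\sqrt L/h)F_{\rm circ}.
$$

Both $h/k$ and $\sqrt L/h$ equal $(\sqrt L/k)^{1/2}$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Parameters

Put $J=J_m$, $h=2m+2$, $\kappa=(2h)^q$ and

$$
A=\Big\lceil\frac{72(q+4)\rho_0}\gamma\Big\rceil,\qquad
\nu=8hkmA^2,\qquad \eta=\frac{2\pi}\nu,\qquad
\Gamma=4\Big(\frac{e(q+1)\nu}m\Big)^m.
$$

Let $\tau=c_1\gamma/\log(2M'/\gamma)$. Choose the absolute constant $c_1$ so small that $\tau\le1$ and

$$
2\tau\log(5eM'/\tau)\le c_0\gamma/2. \tag{6}
$$

Set $\lambda=\sqrt{\kappa/\tau}$.

We have $\tau\ge c\gamma^2/\log2M'$, $\kappa J\Gamma\le(CmkA^2)^m$ and $1/\gamma\le A\le C\rho_0/\gamma$. Hence (5), with a small enough constant, implies

$$
\sqrt{\tau L}\ge A\kappa J\Gamma. \tag{7}
$$

In particular $\tau L\ge\kappa^2$, so $b=\lfloor\ell/h\rfloor\ge1$. With $B=b^q$, it follows that

$$
hb\le\ell\le2hb,\qquad B\ge L/\kappa,\qquad \tau B\ge1.
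$$

### B.2. The training sets

Take $n=\nu b$, so that $N=\nu^qB$. Divide the image into *cells* of side $b$, indexed by $p\in\mathbb Z_\nu^q$. For an array $a$ on the cells and a texture $\mathbf v\in\mathbb R^B$, let $a\otimes\mathbf v$ be the image that equals $a(p)\mathbf v$ on cell $p$.

Group the cells into cubic *blocks* of $2hkA$ cells per side, and let $\bar p$ be the corner of the block containing $p$. The *core* of a block is what remains after deleting its last $2hk$ layers of cells in each direction. A tile meets at most $2hk+1$ consecutive cells in each direction, so it meets at most one core.

Let $\mathcal I=\{\alpha\in\mathbb N^q:|\alpha|\le m\}$, a set of size $J$, and let $\omega_\alpha=\frac\pi2e_1+\eta\alpha$. For $\theta\in\eta\mathbb Z/2\pi\mathbb Z$, define a pure wave and a blockwise version of it:

$$
a^0_{\alpha,\theta}(p)=\cos(\theta+\omega_\alpha\cdot p),\qquad
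a_{\alpha,\theta}(p)=\mathbf 1_{\rm cores}(p)\cos\big(\theta+\tfrac\pi2p_1+\eta\,\alpha\cdot\bar p\big).
$$

The cores omit at most a fraction $q/A$ of the cells. On the cores, the two phases differ by at most $\pi/(2A)$. For every $\mathbf v\in\{\pm1\}^B$, therefore,

$$
\|(a_{\alpha,\theta}-a^0_{\alpha,\theta})\otimes\mathbf v\|^2\le(q+2)N/A. \tag{8}
$$

Fix textures $\mathbf v_{i,\beta}\in\{\pm1\}^B$ for $1\le i\le M$ and $\beta\in\mathcal I$. They are chosen in Section B.4. Each permutation $\sigma$ of $\mathcal I$ defines a distribution: draw $i,\beta,\theta$ independently and uniformly, and output

$$
\mathbf s=a_{\sigma(\beta),\theta}\otimes\mathbf v_{i,\beta}.
$$

Call its objective $F_\sigma$. On a single core, changing $\sigma$ only translates the uniform phase $\theta$. Hence **the distribution of each tile does not depend on $\sigma$**.

### B.3. Each training set has a good dictionary

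**Lemma 3.** *For each $\alpha\in\mathcal I$ there is a real array $g_\alpha$ on $\{0,\dots,h-1\}^q$ with $\|g_\alpha\|_1\le\Gamma$ and $\hat g_\alpha(\omega_{\alpha'})=\mathbf 1[\alpha=\alpha']$ for all $\alpha'\in\mathcal I$.*

*Proof.* Put $\zeta=e^{-\mathrm i\eta}$, $y_1=\mathrm ie^{-\mathrm i\omega_1}$, and $y_j=e^{-\mathrm i\omega_j}$ for $j>1$. Define

$$
P(\omega)=
\prod_{j=1}^q\prod_{a=0}^{\alpha_j-1}\frac{y_j-\zeta^a}{\zeta^{\alpha_j}-\zeta^a}
\ \prod_{a=|\alpha|+1}^m\frac{y_1\cdots y_q-\zeta^a}{\zeta^{|\alpha|}-\zeta^a}
\ \prod_{a=0}^m\frac{y_1+\zeta^{-a}}{\zeta^{\alpha_1}+\zeta^{-a}}.
$$

At $\omega_{\alpha'}$ we have $y_j=\zeta^{\alpha'_j}$, so $P(\omega_\alpha)=1$. If $\alpha'\ne\alpha$, then either some $\alpha'_j<\alpha_j$ or $|\alpha'|>|\alpha|$. In both cases $P(\omega_{\alpha'})=0$. At $-\omega_{\alpha'}$ we have $y_1=-\zeta^{-\alpha'_1}$, so the last product vanishes there.

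The degree in each variable is at most $2m+1=h-1$. There are $2m+1$ numerators, each with coefficient $\ell_1$ norm two. The denominators in the last product have modulus at least one. For the others, use $|\zeta^a-1|\ge4a/\nu$ for $1\le a\le m$. The coefficients of $P$ thus have $\ell_1$ norm at most

$$
\frac{2^{2m+1}(\nu/4)^m}{\alpha_1!\cdots\alpha_q!\,(m-|\alpha|)!}
\le\frac{2\nu^m(q+1)^m}{m!}\le\frac\Gamma2.
$$

Write $P=\hat g$ and take $g_\alpha=2\operatorname{Re}g$. Then $\hat g_\alpha(\omega)=P(\omega)+\overline{P(-\omega)}$, as required. ∎

Given $\sigma$, define

$$
\mathbf d_i=(J\Gamma\sqrt B)^{-1}\sum_{\beta\in\mathcal I}g_{\sigma(\beta)}\otimes\mathbf v_{i,\beta},\qquad 1\le i\le M.
$$

These filters have norm at most one and side at most $hb\le\ell$. For the image indexed by $(i,\beta,\theta)$, use filter $i$ alone. Give it the coefficient $J\Gamma\sqrt B\,a^0_{\sigma(\beta),\theta}(p)$ at pixel $bp$. By Lemma 3, the reconstruction is exactly $a^0_{\sigma(\beta),\theta}\otimes\mathbf v_{i,\beta}$. Since $\lambda/\sqrt B\le\kappa/\sqrt{\tau L}$, inequalities (7) and (8) give

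$$
\min_{\mathcal C_M}F_\sigma
\le N\Big(\frac{q+2}{2A}+\frac{\lambda J\Gamma}{\sqrt B}\Big)
\le\frac{(q+4)N}{2A}\le\frac{\gamma N}{144\rho_0}. \tag{9}
$$

### B.4. No dictionary is good for all the training sets

Put $\epsilon_0=\gamma/72$, and note that $(q+2)/A\le\epsilon_0$.

**Lemma 4.** *The textures can be chosen so that, for all $\mathbf d\in\mathcal C_{M'}$ and all $\alpha,\theta$,*

$$
\frac1{JM}\sum_{i,\beta}f(\mathbf d;a_{\alpha,\theta}\otimes\mathbf v_{i,\beta})\ge\epsilon_0N. \tag{10}
$$

*Proof.* Concatenate the textures into $U\in\{\pm1\}^V$, where $V=JMB$. We show that a failure of (10) places $U$ near one of a small family of subspaces, and that a random $U$ avoids them all.

*Folding.* Fix $\alpha$. For an image $\mathbf y$, define

$$
(\Phi\mathbf y)(v)=\sum_{p\in\mathbb Z_\nu^q}e^{-\mathrm i\omega_\alpha\cdot p}\,\mathbf y(bp+v).
$$

Translating $v$ by a whole cell multiplies this by a phase. We therefore identify $\Phi\mathbf y$ with its restriction to one cell, a vector in $\mathbb C^B$. Under this identification, translation by $v$ acts as a unitary matrix $S_v$, and translations by whole cells act as scalars. Three facts follow.

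- By Cauchy–Schwarz, $\|\Phi\mathbf y\|^2\le\nu^q\|\mathbf y\|^2$. A filter meets at most $\kappa$ cells, so $\|\Phi\mathbf d_j\|^2\le\kappa$.
- The vector $\Phi(D\mathbf x)$ is a complex combination of the $M'B$ vectors $S_v\Phi\mathbf d_j$, with $v$ in one cell. Its coefficients have $\ell_1$ norm at most $\|\mathbf x\|_1$.
- Since $2\omega_\alpha\ne0$ modulo $2\pi$, we have $2e^{-\mathrm i\theta}\nu^{-q}\Phi(a^0_{\alpha,\theta}\otimes\mathbf v)=\mathbf v$.

Suppose that (10) fails for some $\mathbf d,\alpha,\theta$. The $JM$ optimal codes have total $\ell_1$ norm at most $\epsilon_0JMN/\lambda$. Their total squared residual is at most $2\epsilon_0JMN$. Apply $2e^{-\mathrm i\theta}\nu^{-q}\Phi$ to the reconstructions, and concatenate the results into $Y\in\mathbb C^V$. By (8),

$$
\|U-Y\|\le2(\sqrt2+1)\sqrt{\epsilon_0V}.
$$

*Sampling.* Place $S_v\Phi\mathbf d_j$ or $\mathrm iS_v\Phi\mathbf d_j$ in one of the $JM$ segments of $\mathbb C^V$. This gives $2M'V$ vectors of squared norm at most $\kappa$. The vector $Y$ is a real combination of them, with coefficient $\ell_1$ norm at most $K=4\epsilon_0V/\lambda$.

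Apply Lemma 1 with $\mu=\lceil\tau V\rceil\le2\tau V$. It yields $\tilde Y$ with

$$
\|Y-\tilde Y\|^2\le K^2\kappa/\mu\le16\epsilon_0^2V\le\epsilon_0V.
$$

The coefficients of $\tilde Y$ come from a fixed list of size at most $(5eM'/\tau)^{2\tau V}$. By the triangle inequality,

$$
\|U-\tilde Y\|^2<36\epsilon_0V=\gamma V/2. \tag{11}
$$

*Counting.* For fixed $\alpha$ and fixed coefficients, $\tilde Y$ is a complex-linear function of $(\Phi\mathbf d_j)_j\in\mathbb C^{M'B}$. It therefore lies in a subspace of dimension at most $M'B\le(1-\gamma)V$. This subspace does not depend on $\mathbf d$, $\theta$ or $U$.

Choose $U$ uniformly at random. By Lemma 2 and (6), the probability that any of these subspaces contains a point satisfying (11) is at most

$$
2J(5eM'/\tau)^{2\tau V}e^{-c_0\gamma V}\le2Je^{-c_0\gamma V/2}\le2Je^{-2J}<1.
$$

The second inequality uses $V\ge J/\tau$ and $c_0\gamma\ge4\tau$, which follows from (6). So some choice of textures satisfies (10) in all cases. ∎

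### B.5. Conclusion

Choose $\sigma$ uniformly at random. Then $(i,\beta,\sigma(\beta),\theta)$ is uniform, so Lemma 4 gives $\mathbb E_\sigma F_\sigma(\mathbf d)\ge\gamma N/72$ for every $\mathbf d\in\mathcal C_{M'}$. A tile learner receives the same input for all $\sigma$. Hence its expected loss is at least $\gamma N/72$ for some $\sigma$. Comparison with (9) gives $\rho\ge2\rho_0$. ∎

## Appendix C. Proof of Theorem 3

Let $\mu=\lfloor c_2L/M^2\rfloor$ for a small absolute constant $c_2$. By (2), we may assume that $\mu\ge1$ and $\ell\ge3$. Put

$$
K=\frac{\sqrt\mu}{128M^2},\qquad \epsilon_1=\frac1{32M^{3/2}},\qquad n=2(k+1)\ell.
$$

We show that $\rho\ge K/(8M)$, which is at least $c\sqrt L/M^4$.

Let $\Omega$ be the set of frequencies of $\mathbb Z_\ell^q$ with $0<\omega_1<\pi$. These are also frequencies of $\mathbb Z_n^q$, and $|\Omega|\ge L/4$. Given labels $\iota:\Omega\to\{0,\dots,M\}$, consider real filters $\mathbf u_1,\dots,\mathbf u_M$ with

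$$
\hat{\mathbf u}_i(\omega)=\mathbf 1[\iota(\omega)=i]\qquad(\omega\in\Omega). \tag{12}
$$

Write $\hat{\mathbf d}(\omega)\in\mathbb C^M$ for the vector of transforms of the filters of $\mathbf d$.

**Lemma 5.** *There are labels with the following property. If (12) holds, $\mathbf d\in\mathcal C_M$, and $\mathbf u_i=D\mathbf x^i$ with $\sum_i\|\mathbf x^i\|_1\le K$, then $\hat{\mathbf d}(\omega)=0$ for some $\omega\in\Omega$.*

*Proof.* Put $e_0=0$. Call a label $i$ *admissible* for an $M\times M$ matrix $Y$ if $Xz=e_i$ for some $X$ and $z$ with $\|X-Y\|\le\epsilon_1$ and $0<\|z\|\le8M$.

No matrix admits all $M+1$ labels. Indeed, suppose that $1,\dots,M$ are admissible, and let $G$ have the corresponding vectors $z$ as its columns. Then $\|G\|\le8M^{3/2}$ and $\|YG-I\|\le1/4$. Every $X$ within $\epsilon_1$ of $Y$ satisfies $\|XG-I\|\le1/2$ and is invertible. So the label $0$ is not admissible.

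Now take codes as in the statement, and suppose that $\hat{\mathbf d}$ never vanishes on $\Omega$. The matrices $X(\omega)=(\hat{\mathbf x}^i_j(\omega))_{ij}$ satisfy

$$
X(\omega)\hat{\mathbf d}(\omega)=e_{\iota(\omega)}.
$$

The function $X$ is a real combination, with coefficient $\ell_1$ norm at most $K$, of the $M^2L$ functions $e_ie_j^\top e^{-\mathrm i\omega\cdot p}$, $p\in\mathbb Z_\ell^q$. Each has mean squared Frobenius norm one on $\Omega$. Lemma 1 gives a function $\tilde X$, from a fixed list of size at most $(3eM^2L/\mu)^\mu$, such that

$$
\frac1{|\Omega|}\sum_{\omega\in\Omega}\|X(\omega)-\tilde X(\omega)\|_F^2\le\frac{K^2}\mu=\frac{\epsilon_1^2}{16M}.
$$

By Parseval's identity, the mean of $\|\hat{\mathbf d}\|^2$ on $\Omega$ is at most $4M$. Two applications of Markov's inequality show that $\iota(\omega)$ is admissible for $\tilde X(\omega)$ outside a fraction $1/(8M)$ of $\Omega$.

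Choose the labels independently and uniformly. For a fixed $\tilde X$, each label is inadmissible with probability at least $1/(2M)$. By Chernoff's bound, the inadmissible fraction exceeds $1/(4M)$ except with probability $e^{-L/(64M)}$. For small $c_2$, the list has fewer than $e^{L/(64M)}$ members. So some labeling has inadmissible fraction above $1/(4M)$ for every member. For that labeling, $\hat{\mathbf d}$ must vanish somewhere on $\Omega$. ∎

**The two distributions.** Fix these labels. Define the $\mathbf u_i$ by (12), by symmetry on $-\Omega$, and by zero at the other frequencies of $\mathbb Z_\ell^q$. Then $\|\mathbf u_i\|<1$.

Let $\mathbf g$ be the indicator of $\{0,e_1,\dots,(\ell-1)e_1\}$. Its transform vanishes on $\Omega$ and is nonzero whenever $\omega_1\notin(2\pi/\ell)\mathbb Z$. Add a small generic multiple of $\mathbf g$ to $\mathbf u_1$. This preserves (12) and $\|\mathbf u_1\|\le1$. It also makes $\hat{\mathbf u}_1$ nonzero at every frequency of $\mathbb Z_n^q$ with $\omega_1\notin(2\pi/\ell)\mathbb Z$.

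Put $\mathbf s^\pm=\delta_0\pm\delta_{(k+1)\ell e_1}$. The transform of $\mathbf s^-$ vanishes when $\omega_1\in(2\pi/\ell)\mathbb Z$. Hence $\mathbf s^-=\mathbf u_1*\mathbf y$ for some real $\mathbf y$. The transform of $\mathbf s^+$ equals two on $\Omega$. Fix $0<\epsilon\le1/2$ with $\epsilon\|\mathbf y\|_1\le1$.

Define two distributions, with objectives $F_+$ and $F_-$. With probability $1-\epsilon$, both output a uniformly chosen $\mathbf u_i$. Otherwise they output $\mathbf s^+$ or $\mathbf s^-$, respectively, times a uniform sign. No tile contains both impulses, so the tile distributions agree. The dictionary $(\mathbf u_i)$ and the impulse dictionary give, respectively,

$$
\min_{\mathcal C_M}F_-\le2\lambda,\qquad \min_{\mathcal C_M}F_+\le(\sqrt L+2)\lambda. \tag{13}
$$

**Conclusion.** We claim that, for small enough $\lambda$, every $\mathbf d\in\mathcal C_M$ satisfies

$$
F_-(\mathbf d)\ge\frac K{4M}\,2\lambda
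\qquad\text{or}\qquad
F_+(\mathbf d)\ge\frac K{4M}(\sqrt L+2)\lambda. \tag{14}
$$

Otherwise, take dictionaries violating both inequalities along a sequence $\lambda\to0$. Their optimal codes for the $\mathbf u_i$ have total $\ell_1$ norm at most $K$. Their optimal codes for $\mathbf s^+$ are bounded, and all these residuals tend to zero.

Along a subsequence, the dictionaries and codes converge. The limit dictionary represents the $\mathbf u_i$ exactly at total cost at most $K$. It also represents $\mathbf s^+$ exactly, so its transform never vanishes on $\Omega$. This contradicts Lemma 5.

A tile learner has the same output distribution in both cases. One of the alternatives in (14) therefore holds with probability at least $1/2$. Together with (13), this gives $\rho\ge K/(8M)$. ∎

## Appendix D. Proof of Theorem 4

The function $F_\phi$ depends only on the tile distributions, so Theorem 1 with $\epsilon=0$ bounds $\rho$.

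1. This follows from Theorem 3 and (2).
2. We have $\tilde N/L^{1+q/(2m)}=(k/L^{1/(2m)})^q$. If this tends to infinity, apply Theorem 1. If it tends to zero, apply Theorem 2 with $\gamma=1/(J_mM)$ and arbitrarily large $\rho_0$.
3. In Theorem 1, choose $k\ge k_0$ with $C/k\le\epsilon/3$, and take $m=\lceil\log(2L/\epsilon)\rceil$. For the converse, take $\gamma=1/2$ and $m=\lfloor\log L/(4\log\log L)\rfloor$, so that $L^{1/(2m)}\ge\log^2L$. If $M'\le J_mM/2$, the right side of (5) tends to infinity for every fixed $\rho_0$. A bounded ratio therefore requires $M'>J_mM/2\ge Mm^q/(2\,q!)$.
4. Apply the last assertion of Theorem 1, and Theorem 2 with $m=1$ and $\gamma=1/2$. ∎

## References

[1] I. Babuška and J. M. Melenk, *The partition of unity method*, Int. J. Numer. Methods Eng., 40 (1997).

[2] S. Barthelmé and K. Usevich, *Spectral properties of kernel matrices in the flat limit*, SIAM J. Matrix Anal. Appl., 42 (2021).

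[3] H. Bristow, A. Eriksson and S. Lucey, *Fast convolutional sparse coding*, Proc. CVPR, 2013.

[4] K. C. Chung and T. H. Yao, *On lattices admitting unique Lagrange interpolations*, SIAM J. Numer. Anal., 14 (1977).

[5] D. L. Donoho, *Superresolution via sparsity constraints*, SIAM J. Math. Anal., 23 (1992).

[6] C. Ekanadham, D. Tranchina and E. P. Simoncelli, *Recovery of sparse translation-invariant signals with continuous basis pursuit*, IEEE Trans. Signal Process., 59 (2011).

[7] F. Heide, W. Heidrich and G. Wetzstein, *Fast and flexible convolutional sparse coding*, Proc. CVPR, 2015.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[9] A. Jung, Y. C. Eldar and N. Görtz, *On the minimax risk of dictionary learning*, arXiv:1507.05498.

[10] J. Liu, C. Garcia-Cardona, B. Wohlberg and W. Yin, *First and second order methods for online convolutional dictionary learning*, SIAM J. Imaging Sci., 11 (2018), pp. 1589–1628.

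[11] T. Moreau and A. Gramfort, *Distributed convolutional dictionary learning (DiCoDiLe): pattern discovery in large images and signals*, arXiv:1901.09235.

[12] V. Papyan, Y. Romano, J. Sulam and M. Elad, *Convolutional dictionary learning via local processing*, arXiv:1705.03239.

[13] V. Papyan, J. Sulam and M. Elad, *Working locally thinking globally: theoretical guarantees for convolutional sparse coding*, arXiv:1707.06066.

[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–1981.

[15] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab., 18 (2013).

[16] S. Shin, M. Anitescu and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, arXiv:2101.03067.

[17] S. Singh, B. Póczos and J. Ma, *On the reconstruction risk of convolutional sparse dictionary learning*, arXiv:1708.08587.

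[18] B. Wohlberg, *Boundary handling for convolutional sparse representations*, Proc. ICIP, 2016.

[19] B. Wohlberg and P. Rodríguez, *Convolutional sparse coding: boundary handling revisited*, arXiv:1707.06718.
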